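# Non-Uniqueness in Three-Dimensional Ultrasound Tomography with Emitter and Receiver at the Same Height

Claude

*Autonomous unpublished manuscript*

**Summary.** The inverse kinematic problem in $R^3$ is considered for times of flight measured layer by layer, in the parallel or the ring scanning geometry. It is shown that these data do not determine the refractive index, even arbitrarily close to a homogeneous medium. We construct two smooth indices which are periodic in the vertical direction, equal to 1 outside a cylinder, and as close to 1 as we please in any prescribed $C^K$-norm. They differ in every horizontal plane and have exactly the same data at all heights.

If only a bounded range of heights is scanned, the two indices can be taken equal to 1 outside a compact set.

*Subject Classifications:* AMS(MOS) 35R30, 53C65.

## 1. Introduction

Let $n$ be a smooth positive function of $x=(x',x_3)\in R^2\times R$ with $n=1$ for $|x'|\ge1$; let $d_n$ be the distance in the metric $n^2|dx|^2$. Put $e_\theta=(\cos\theta,\sin\theta,0)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta,0)$. For $\gamma=(u,\theta,z)$ consider the horizontal segment

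$$\ell_\gamma(t)=te_\theta+ue_\theta^\perp+ze_3,\qquad |t|\le l. \tag{1.1}$$

We ask whether $n$ is determined by the times of flight

$$h_n(\gamma)=d_n(\ell_\gamma(-l),\ell_\gamma(l)). \tag{1.2}$$

The choice $l=1$ is the *parallel geometry*. In this geometry Meyn [8, §5] posed the three-dimensional problem and treated it numerically by the Kaczmarz-Newton method, following Schomberg [13]. The choice $l=\sqrt{1-u^2}$, $|u|<1$, is the *ring geometry*, in which a circular array is moved vertically.

There are good reasons to expect uniqueness near $n=1$. Data and unknown both depend on three variables. The linearization at $n=1$ is the Radon transform in each horizontal plane, which is injective. In two dimensions, ring data determine every index sufficiently close to 1 (Muhometov [10]).

The classical uniqueness theorems in three dimensions use a four-parameter family of rays (Muhometov and Romanov [11]; for local data, Stefanov, Uhlmann and Vasy [14]). The classical obstructions to uniqueness are regions which no first arrival enters (McKinnon and Bates [7]); these do not occur near $n=1$. Three-parameter data with sources on a line have been treated by Klibanov and his coworkers by means of approximate models [5, 6]. Out-of-plane artifacts of ring scans are shown numerically in [2]. We know of no earlier uniqueness theorem or counterexample for (1.2) with indices close to 1 which depend on all three variables.

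We prove that uniqueness fails (Theorem 5.1). In either geometry, for every $K$ and every $\varepsilon_0>0$, there are smooth functions $n_1,n_2$, periodic in $x_3$, such that

$$\|n_i-1\|_{C^K}<\varepsilon_0,\qquad h_{n_1}\equiv h_{n_2},\qquad n_1\not\equiv n_2\ \text{ on every horizontal plane}. \tag{1.3}$$

Thus no method which uses only (1.2) can recover even one slice of every such index. Compact support is obtained when the scanned heights are bounded (Corollary 5.2).

The proof rests on the following mechanism. Two rapidly oscillating perturbations of $n_1$ and $n_2$ can have the same linear effect on the data but different quadratic effects. The difference of the quadratic effects is used to remove a given discrepancy $h_{n_1}-h_{n_2}$. Section 2 computes this difference, Section 3 contains the correction step, Section 4 provides a starting pair, and Section 5 carries out the iteration.

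The iteration is modelled on those of Nash [12] and Källén [4] for isometric embeddings. The oscillating annuli of Section 4 are taken from Boman's counterexample for a weighted Radon transform [1]. The cancellation in Lemma 4.2 resembles the one at conjugate points in [9], although our rays have no conjugate points. For the microlocal theory of restricted ray transforms see [3]. The proofs use only standard facts on geodesics, stationary phase and interpolation of derivatives.

We write $\|\cdot\|_j$ for the $C^j$-norm and $(r,\vartheta)$ for the polar coordinates of $x'$. The letters $c,C$ denote positive constants.

## 2. Time of Flight for Rapidly Oscillating Indices

A smooth function $n$ is called an *index* if it is $2\pi$-periodic in $x_3$, equals 1 for $r\ge0.6$, and satisfies $\|n-1\|_6\le\varepsilon_*$. Here $\varepsilon_*$ is a small absolute constant. Two points at distance at most 3 are then joined by exactly one geodesic of length less than 4. It is $C^1$-close to the chord and depends smoothly on its end points. Moreover, $|h_n-h_{\tilde n}|\le C\|n-\tilde n\|_0$.

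Only $|u|<0.7$ matters. These $\gamma$ form a flat 3-manifold $\mathcal M$, where $z$ is taken modulo $2\pi$ and $(u,\theta,z)$ is identified with $(-u,\theta+\pi,z)$.

The geodesic $c(s)$, $0\le s\le h$, belonging to $\gamma$ is called the *ray* $\gamma$; $s$ is arc length. We use a parallel orthonormal normal frame close to $(e_\theta^\perp,e_3)$, and $\nabla^\perp$ denotes the derivatives along this frame. The Jacobi equation reads $y''+Ry=0$. Let $G(s,s')$ be the Green's matrix of $-d^2/ds^2-R$ with zero boundary values, and put

$$If=\int f\,ds,\qquad Q(f,g)=\iint\nabla^\perp f\cdot G\,\nabla^\perp g\,ds\,ds',\qquad P_f(s)=\int_0^s\nabla^\perp f .$$

The kernel $\partial_s\partial_{s'}G$ is the identity kernel plus a bounded one. Hence

(2.1) $Q(f,g)$ is a bounded bilinear form of $(P_f,P_g)\in L^2\times L^2$. If both arguments are the step function $\xi\,1_{s>s_*}$, this form equals $\xi\cdot G(s_*,s_*)\xi$.

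**Lemma 2.1.** *Let $c$ be the geodesic of an index $n$ between points $x_\pm$ with $1/4\le|x_+-x_-|\le3$. Suppose $\|f\|_j\le C_j\delta\mu^j$ for all $j$, where $\mu\ge1$ and $\delta\mu^2$ is small. Then*

$$d_{n(1+f)}(x_-,x_+)=d_n(x_-,x_+)+\sum_{k=1}^{N-1}D_k[f]+O((\delta\mu^2)^N),$$

*with a constant depending on $N$, the $C_j$ and $\|n\|_{N+2}$. We have $D_1=If$ and $D_2=-\frac12Q(f,f)$. Each $D_k$ is a finite sum of integrals*

$$\int_{s_1<\dots<s_a}\mathcal K(s_1,\dots,s_a;x_\pm)\prod_{i=1}^k\partial^{\alpha_i}f(c(s_{j_i}))\,ds_1\cdots ds_a. \tag{2.2}$$

*Here $\sum|\alpha_i|\le2k$, every variable occurs in some factor, and $\mathcal K$ is smooth up to the boundary.*

*Proof.* Write the geodesic of $n(1+\tau f)$ as a graph $Y(\tau)$ over the chord. Use the variables $\mu(Y(\tau)-Y(0))$ and $\delta\mu^2\tau$. In these variables the integrated Euler equation is a contraction with bounded derivatives, and the length functional has bounded derivatives. The implicit function theorem gives the remainder estimate.

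The $k$-th derivative of $Y$ at $\tau=0$ solves the linearized boundary value problem. Its right-hand side is a polynomial in the lower $\tau$-derivatives of $Y,Y'$ and in derivatives of $f$. By induction it contains at most $2k-1$ differentiations of $f$. The Green's kernel is smooth on either side of the diagonal. Ordering the variables and integrating out those which carry no factor gives (2.2).

Finally, a normal displacement $y$ changes the length by $If+\int y\cdot\nabla^\perp f+\frac12\int(|y'|^2-y\cdot Ry)$ up to cubic terms. Minimization over $y$ gives $D_1$ and $D_2$. □

We call $\operatorname{Re}(Be^{im\mu\psi})$ a *wave* with amplitude $B$, harmonic $m$ and phase $\psi$. Let $f$ be a sum of boundedly many waves with bounded *odd* harmonics. Suppose that the phases have bounded derivatives and that

$$\|B\|_j\le C_j\delta T^j,\qquad 1\le T\le\mu,\qquad \delta\le\mu^{-10}.$$

We say that $f$ is *non-resonant* on $c$ if the part of $c$ in $\operatorname{supp}f$ is covered by boundedly many disjoint open arcs, on each of which all waves have the same phase and $\psi'=d\psi/ds$ satisfies $|\psi'|\ge1/T$.

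**Lemma 2.2.** *If $f$ is non-resonant on $c$, then for every $N$*

$$|d_{n(1+f)}(x_-,x_+)-d_{n(1-f)}(x_-,x_+)|\le C_NT^{C_N}\mu^{-N}.$$

*Proof.* Only the $D_k$ with odd $k$ contribute. Expand (2.2) into exponentials. In each term some arc carries an odd number of factors, so the sum of their harmonics is not zero. Use $\psi(c(s))$ as the variable on this arc. Integrate by parts with respect to the simultaneous shift of all variables on the arc. The shift preserves their order, so no boundary terms occur. □

Through a point $x$ with $r<0.65$ there passes exactly one ray $\gamma(x,\theta)$ with given $\theta$. Let $v(x,\theta)$ be its unit tangent at $x$. For a function $\Phi$ on $\mathcal M$ put $\tilde\Phi(x,\theta)=\Phi(\gamma(x,\theta))$.

A covector $\eta=d\Phi(\gamma)$ is *carried* at $x=c(s)$ if $\partial_\theta\tilde\Phi(x,\theta)=0$. In this case $\xi=d_x\tilde\Phi$ annihilates $v$, and $\eta=\xi\circ J(s)$. Here $J(s)$ maps a tangent vector of $\mathcal M$ to the value at $s$ of the corresponding normal Jacobi field. We define

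$$\Omega_n(\eta,x)=\xi\cdot G(s,s)\xi .$$

We say that $\eta$ is carried *simply*, with constant $c_0$, if $|\eta|\le2$ and

$$|\xi\cdot v(x,\theta')|\ge c_0|\sin(\theta'-\theta)|\quad\text{for all }\theta'. \tag{2.3}$$

Then $\frac d{ds}\partial_\theta\tilde\Phi=-\xi\cdot\partial_\theta v\ne0$. So simple carrying persists under small changes of $\gamma$, $\eta$ and $n\in C^5$, and $x$ and $\Omega$ are Lipschitz functions of these. If $\xi$ is close to $(1,1)$ in our frame, then (2.3) holds with $c_0=1/2$ for every index.

**Definition.** A pair $(n_1,n_2)$ is *$\delta$-controllable at $\gamma$ in $X$* if for each of the two signs there is a covector $\eta$ at $\gamma$, carried simply in $n_i$ at a point $x_i\in X$, such that

$$\pm\big(\Omega_{n_1}(\eta,x_1)-\Omega_{n_2}(\eta,x_2)\big)\ge\delta .$$

Two further facts will be used. First, put $H(x,\gamma)=d_n(\ell_\gamma(-l),x)+d_n(x,\ell_\gamma(l))$. The ray is given by $d_xH=0$. On the ray, the normal Hessian of $H$ is $G(s,s)^{-1}$, and $J(s)=-G(s,s)\,\partial_\gamma\nabla^\perp H$. Hence

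(2.4) if two indices agree near a simple carrying point $x$, their values of $\Omega$ differ by at most a constant times the $C^3$-distance of their functions $H$ near $(x,\gamma)$.

Second, suppose $d\Phi(\gamma_0)$ is carried simply at $x_0$ and $\partial_\theta^2\tilde\Phi\neq0$ there. The latter can be achieved by adding $C(\theta-\theta_0)^2$ to $\Phi$. Let $\theta_*(x)$ be the critical point of $\tilde\Phi(x,\cdot)$, and put $\gamma_*(x)=\gamma(x,\theta_*(x))$ and $\psi=\Phi\circ\gamma_*$. Then $\gamma_*$ is a diffeomorphism near $x_0$, $d\psi=\xi$, and

$$|d\psi\cdot v(x,\theta)|\ge c\,|\sin(\theta-\theta_*(x))|. \tag{2.5}$$

On a ray $\gamma$ close to $\gamma_0$, the function $\psi$ has one critical point $c(s_*)=\gamma_*^{-1}(\gamma)$ near $x_0$, and it is non-degenerate. By the Morse lemma there is a coordinate $\sigma$, increasing in $s$, such that

$$\psi(c(s))=\Phi(\gamma)\pm\sigma^2 . \tag{2.6}$$

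**Lemma 2.3.** *Let $\|n\|_{20}\le2$, and let $f$ be non-resonant on the ray $\gamma$. Let $\eta$ be carried in $n$ at $c(s)$ with $\xi=(1,1)$. At the corresponding nearby points in the indices $n(1\pm f)$,*

$$\Omega_{n(1+f)}-\Omega_{n(1-f)}=2\,\mathcal L_s(\nabla^\perp\psi\otimes\nabla^\perp\psi)\sum\frac{\operatorname{Re}(iBe^{im\mu\psi})}{m\mu\,\psi'^3}+O(T^C\delta\mu^{-2}). \tag{2.7}$$

*The sum runs over the waves at $c(s)$. The linear form $\mathcal L_s$ on symmetric $2\times2$-matrices does not depend on $f$. For $n=1$ and $t=s-l$,*

$$\mathcal L_s(k)=2t(k_{11}-k_{22})/l. \tag{2.8}$$

*In general, $\mathcal L_s$ and its $s$-derivative differ from (2.8) by at most a constant times the $C^4$-norm of $n-1$ near the ray.*

*Proof.* Errors $O(T^C\delta\mu^{-2})$ are neglected throughout. In particular, only first variations in $f$ matter. The number $\Omega$ is determined by $h$, $R(\cdot)$ and the two boundary values of $J$.

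The variations of $h$, of $c(s)$ and of the frame are integrals of $f$ and $\nabla f$ against kernels which are smooth on either side of the diagonal. Integrate by parts. Then $h$ and the boundary values of $J$ do not change, while $c(s)$ and the frame change by waves with amplitudes $O(T^C\delta)$. By the formula for the curvature of a conformal metric, $R$ changes by

$$k=\sum(m\mu)^2\operatorname{Re}(Be^{im\mu\psi})\,(\nabla^\perp\psi\otimes\nabla^\perp\psi+\psi'^2\,\mathrm{Id})+\text{waves with amplitudes }O(T^C\delta\mu).$$

Let $k_j$ be the $j$-th primitive of $k$; up to neglected terms it is again a sum of waves. Substitution in the Jacobi equation shows that every Jacobi field $y$ changes into $(\mathrm{Id}-k_2)(y+2k_3y')$, with the same Cauchy data at both ends.

We have $G(s,s)=Y_0(s)\,C\,Y_1(s)^T$. Here $Y_0,Y_1$ are matrix solutions vanishing at $0$ and $h$, and the matrix $C$ is determined by their Wronskian. The factor $\mathrm{Id}-k_2$ multiplies $J,Y_0,Y_1$ from the left and is absorbed in $\xi$. Therefore $\Omega$ changes by a linear form $\mathcal L_s(k_3(s))$. A scalar $k_3$ only shifts $s$, so $\mathcal L_s(\mathrm{Id})=0$. This proves (2.7).

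For $n=1$ we have $J\dot\gamma=(\dot u+t\dot\theta,\dot z)$, $Y_0=l+t$, $Y_1=l-t$ and $C=1/(2l)$. If $\eta$ is kept fixed, then $\xi$ is fixed and $t$ changes by $\dot t=-2(k_3\xi)_1/\xi_1$. So $\Omega$ changes by $-t(|\xi|^2\dot t+2\,\xi\cdot k_3\xi)/l$. For $\xi=(1,1)$ this is (2.8). The last assertion follows from the smooth dependence of Jacobi fields on $R$. □

## 3. Correction of the Data of a Controllable Pair

In this section $p\ge1000$ and $c_0$ are fixed, and $\Lambda$ is large. Put

$$\kappa=\frac1{40p},\qquad \nu=\frac{\nu_0}p,\qquad \delta=\Lambda^{-\nu},\qquad \rho=\delta^2,\qquad \beta=\Lambda^{-\kappa/(2J_0+1)} .$$

The integer $J_0$ and the small number $\nu_0$ are absolute constants specified below. We use frequencies $L$ and $\lambda=L/\beta$ between $\Lambda$ and $\Lambda^{1+\kappa}$.

The symbol $\lesssim$ hides a factor $C_\tau\rho^{-C}\lambda^\tau$, where $\tau>0$ is arbitrary and the exponent $C$ is absolute. We choose $\nu_0$ so small that this factor is at most $\beta^{-1/12}$. We write $A=O_L(a)$ if $\|A\|_j\lesssim aL^j$ for every $j$; the constants $C_\tau$ may depend on $j$ and $p$. By interpolation,

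(3.1) $A=O_L(a)$ holds as soon as $|A|\lesssim a$ and $A=O_L(\lambda^{C'}a)$ for some $C'$.

A term is *negligible* if it is $O(\lambda^{-N})$, where $N$ can be prescribed.

An index is *$L$-regular* if $\|n\|_j\le C_j\max(1,L^{j-20})$ for all $j$. By the chain rule and the implicit function theorem, the geometric objects of Section 2 then have bounded derivatives up to order 8. Each further derivative costs at most a factor $L$.

Fix such an index, together with $\Phi,\gamma_0,x_0,\psi$ as in (2.5). Let $\mathcal B_a\subset\mathcal M$ be the ball of radius $a\rho$ about $\gamma_0$. Suppose $b=Be^{im\lambda\psi}$ and $b'=B'e^{im'\lambda\psi}$, with amplitudes $O_L(1)$ supported near $x_0$. Then

$$e^{-im\lambda\Phi}Ib\quad\text{and}\quad e^{-i(m+m')\lambda\Phi}Q(b,b')\quad\text{are }O_L(\lambda^2)\text{ on }\mathcal B_{10}. \tag{3.2}$$

Indeed, in the coordinate (2.6) neither the remaining phase nor the diagonal $\sigma=\sigma'$ depends on $\gamma$. By (3.1), we therefore need only pointwise estimates of these functions.

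**Lemma 3.1.** *Let $m\in\{1,2\}$, and let $A=O_L(1)$ be supported in $\mathcal B_5$. There is a complex function $b=S_mA$, supported within distance $\delta$ of $x_0$, such that*

(a) *$Ib-Ae^{im\lambda\Phi}$ is negligible on $\mathcal M$;*

(b) *$b=Be^{im\lambda\psi}$ with $B=O_L(L)$;*

(c) *$|P_b|\lesssim\lambda$ on every ray, and $\|P_b-im\lambda Ae^{im\lambda\Phi}\xi\,1_{s>s_*}\|_{L^2}\lesssim\lambda\beta^{1/3}$ for $\gamma\in\mathcal B_{10}$;*

(d) *$|\int_0^sP_b|\lesssim1$ if $\operatorname{dist}(\gamma,\operatorname{supp}A)\ge\beta^{1/3}$.*

*Proof.* Let $\chi$ be a cutoff function which equals 1 within $\delta/2$ of $x_0$ and vanishes beyond $\delta$. For $a=O_L(1)$ supported in $\mathcal B_6$ consider the backprojection

$$b(x)=\lambda\chi(x)\int a(\gamma(x,\theta'))\,e^{im\lambda\tilde\Phi(x,\theta')}\,d\theta',$$

taken over $\theta'$ near $\theta_0$.

Write $\tilde\Phi=\psi(x)\pm\sigma^2$ by the Morse lemma in $\theta'$. Integration by parts shows that the range $|\sigma|\ge\lambda^\tau\beta$ is negligible. This gives (b). It also shows that $B(x)$ is negligible unless $\gamma_*(x)$ is within $\beta^{2/3}$ of $\operatorname{supp}a$.

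Suppose $\operatorname{dist}(\gamma,\operatorname{supp}a)\ge\beta^{1/2}$. By (2.5), $|\psi'|\ge c\beta^{1/2}$ wherever $B$ is not negligible. Each integration by parts along the ray gains $\beta^{1/2}$. Hence $Ib$ is negligible, and $|\int_0^sP_b|\lesssim\lambda L/(\lambda^2\beta)=1$.

Now take any ray meeting $\operatorname{supp}\chi$, oriented so that $|\theta-\theta_0|\le\pi/2$. With $\varphi=\theta'-\theta$ we can write

$$\gamma(c(s),\theta')=\gamma+\varphi Z(s,\varphi),\qquad \tilde\Phi(c(s),\theta')=\Phi(\gamma)+\varphi D(s,\varphi).$$

By (2.3), $|\partial_sD|\ge c$. Use $\sigma=D$ as the variable in place of $s$. Then

$$\int_0^sb=\lambda e^{im\lambda\Phi(\gamma)}\int d\varphi\int a(\gamma+\varphi Z)\,w(\sigma,\varphi)\,e^{im\lambda\varphi\sigma}\,d\sigma,\qquad w=\chi/|\partial_sD| .$$

Integrate by parts in $\sigma$. A derivative falling on $a$ gains $\beta$. Any other derivative gains $(\rho\lambda|\varphi|)^{-1}$. We stop with a term when it has gained the latter factor twice or has become negligible; thus only low derivatives of $Z$ and $w$ are needed. The inner integral is $\lesssim\min(1,|\lambda\varphi|^{-1})$, so $|\int_0^sb|\lesssim1$.

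Over the whole ray there are no boundary terms, and the inner integral is $\lesssim\min(1,|\lambda\varphi|^{-2})$. Let $\gamma\in\mathcal B_{10}$. The range $|\lambda\varphi|>\beta^{-1/3}$ contributes $\lesssim\beta^{1/3}$. In the remaining range, putting $\varphi=0$ in $a$ and $w$ causes a total error $\lesssim\beta\cdot\beta^{-2/3}$. Fourier inversion and (3.1), (3.2) give

$$Ib=\big(ga+O_L(\beta^{1/3})\big)e^{im\lambda\Phi},\qquad g=\frac{2\pi}{m|\xi\cdot\partial_\theta v|}. \tag{3.3}$$

The same computation applies to $\nabla^\perp b$. Its main term has the additional factor $im\lambda\nabla^\perp\tilde\Phi$, and the other terms are smaller by a factor $\beta$. So $|P_b|\lesssim\lambda$ on every ray, and on $\mathcal B_{10}$ we have $|P_b(h)-im\lambda ga\,e^{im\lambda\Phi}\xi|\lesssim\lambda\beta^{1/3}$.

For $|s-s_*|\ge\beta^{2/3}$, integration by parts using (b) shows that $P_b(s)$ differs from $0$, respectively $P_b(h)$, by $\lesssim L\beta^{-2/3}=\lambda\beta^{1/3}$. The remaining interval contributes $\lesssim\lambda\beta^{1/3}$ in $L^2$. This is (c) with $ga$ in place of $A$.

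Finally, start with $a=A/g$. Cut off the error in (3.3) at distance $2\beta^{1/2}$ from $\operatorname{supp}a$, treat it in the same way, and repeat. Each pass gains $\beta^{1/4}$. After finitely many passes (a) holds, and the supports have grown by $O(\beta^{1/2})$ only. □

**Theorem 3.2.** *There is an $M=M(p)$ such that the following holds for all $\Lambda\ge\Lambda_*(p,c_0)$. Let $n_1,n_2$ be indices with $\|n_i-1\|_{20}\le\varepsilon_*/2$ and $\|n_i\|_M\le\Lambda^M$. Let $\Delta=h_{n_1}-h_{n_2}$ satisfy $|\Delta|\le\Lambda^{-p}$. Suppose the pair is $\Lambda^{-\nu}$-controllable in $X\subset\{r\le1/2\}$ at every $\gamma$ with $|\Delta(\gamma)|>\Lambda^{-p-1/10}$.*

*Then there are periodic functions $b_1,b_2$, supported within $2\Lambda^{-\nu}$ of $X$, such that*

$$\|b_i\|_j\le C(j,p,c_0)\,\Lambda^{-p/3+(1+\kappa)j}\ \text{ for all }j,\qquad |h_{n_1(1+b_1)}-h_{n_2(1+b_2)}|\le2\Lambda^{-p-1/10}.$$

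*Proof.* **Smoothing.** Mollify $n_i$ at the scale $1/L$, where $L=\Lambda/\beta$. Use a compactly supported kernel with vanishing moments up to order $M$. For large $M$ this changes $n_i$ by less than $\Lambda^{-2p}$ in $C^6$. We may therefore assume that the $n_i$ are $L$-regular. By (3.1), $\Delta=O_L(e)$, where $e=\Lambda^{-p}$.

**Decomposition.** Cover the set where the original $\Delta$ exceeds $\Lambda^{-p-1/10}$ in modulus by $O(\rho^{-3})$ balls of radius $\rho$, centred in this set and with bounded overlap. Choose cutoff functions $\phi\ge0$ in these balls whose sum is at most 1, and equal to 1 on the set. Divide the balls into $J_0$ classes, with $J_0$ absolute, so that centres in the same class are at least $20\rho$ apart. For each ball let $\zeta$ be a cutoff function which equals 1 on $\mathcal B_2$ and is supported in $\mathcal B_3$. Put $W=\Lambda^{-p+1/8}$.

There will be $2J_0$ stages, one for each class and each sign. A stage changes the discrepancy by

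$$\sum_{\text{class}}\big(\pm W\zeta^2-\tfrac12\phi\Delta\big) \tag{3.4}$$

with an error $\lesssim\Lambda^{-p-1/8}$. The terms with $W$ cancel in the end, and the asserted estimate follows. A stage uses the frequency $\lambda=L/\beta$, which is the $L$ of the next stage.

**The principal wave.** Consider one ball. Choose a covector at its centre for which $\mp(\Omega_{n_1}-\Omega_{n_2})\ge\delta/2$. Extend it to a quadratic polynomial $\Phi$ which satisfies the assumptions of (2.5) in both indices. Let $\omega(\gamma)$ be the difference of the two values of $\Omega$ for $d\Phi(\gamma)$. Then $\mp\omega\ge\delta/4$ on $\mathcal B_{10}$. Put

$$A_0=2\lambda^{-1}\zeta\,(W/|\omega|)^{1/2},\qquad a_0=W^{1/2}/\lambda,\qquad a_1=eW^{-1/2}/\lambda .$$

The low derivatives of $A_0$ are $\lesssim a_0$, so ordinary stationary phase applies. In each index it yields a wave $\lambda^{1/2}B_0e^{i\lambda\psi}$, supported in $\gamma_*^{-1}(\mathcal B_3)$, whose transform is $(A_0-A')e^{i\lambda\Phi}$. Here $A'=O_L(\lambda^{-1/2}a_0)$, and $A'$ is negligible outside $\mathcal B_4$. Let $b^0$ be the sum of this wave and $S_1A'$, with $A'$ cut off. Stationary phase and Lemma 3.1 give

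$$Ib^0=A_0e^{i\lambda\Phi}+\text{negligible},\qquad |\nabla b^0|\lesssim\lambda^{3/2}a_0,$$

$$\|P_{b^0}-i\lambda A_0e^{i\lambda\Phi}\xi\,1_{s>s_*}\|_{L^2}\lesssim\lambda^{3/4}a_0\ \text{ on }\mathcal B_{10},\qquad |P_{b^0}|\lesssim\lambda^{1/2}a_0\ \text{ outside }\mathcal B_4. \tag{3.5}$$

Write $[\,\cdot\,]$ for the value in $n_1$ minus the value in $n_2$. By (2.1), on all of $\mathcal M$,

$$\big|-\tfrac14[Q(\bar b^0,b^0)]\mp W\zeta^2\big|\lesssim\lambda^{-1/4}W. \tag{3.6}$$

**The modulation.** Let $A_1=O_L(a_1)$ be real and supported in $\mathcal B_2$. Put $b^1=S_1A_1$ in each index. By (2.1), (3.5), Lemma 3.1(c) and (3.2),

$$[Q(\bar b^0,b^1)]=\lambda^2\omega A_0A_1+O_L(\beta^{1/3}e)\quad\text{on }\mathcal B_{10}. \tag{3.7}$$

At distance at least $\beta^{1/3}$ from $\operatorname{supp}A_1$ there is a better bound. Write $Q(\bar b^0,b^1)=\int y\cdot\nabla^\perp b^1$, where $y=G\nabla^\perp\bar b^0$ satisfies $|y'|+|y''|\lesssim\lambda^{3/2}a_0$. Two integrations by parts and Lemma 3.1(d) give

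$$|Q(\bar b^0,b^1)|\lesssim\lambda^{3/2}a_0a_1=\lambda^{-1/2}e. \tag{3.8}$$

Start with $A_1=\phi\Delta/(\lambda^2\omega A_0)$. Cut off the real part of the error in (3.7) at distance $2\beta^{1/3}$ from the support, correct it in the same way, and repeat. Each pass gains $\beta^{1/4}$, and the supports stay in $\mathcal B_2$. After finitely many passes the sum of the waves, again called $b^1$, satisfies

$$\big|\operatorname{Re}[Q(\bar b^0,b^1)]-\phi\Delta\big|\lesssim\lambda^{-1/2}e\quad\text{on }\mathcal M. \tag{3.9}$$

**The resulting change.** Put $b=b^0+b^1$. By Lemma 2.1, multiplication of an index by $1+\operatorname{Re}b$ changes its data by

$$\operatorname{Re}Ib-\tfrac14Q(\bar b,b)-\tfrac14\operatorname{Re}Q(b,b)+\text{cubic terms}.$$

The first term is the same in both indices, up to a negligible error. By (3.6) and (3.9), the difference of the second terms is the summand in (3.4). The error includes $Q(\bar b^1,b^1)$, which is $\lesssim\lambda^2a_1^2=e^2/W$.

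By (3.2), $Q(b,b)=A_2e^{2i\lambda\Phi}$ on $\mathcal B_{10}$ with $A_2=O_L(W)$. Outside $\mathcal B_4$ it is bounded by the errors already listed. Cut off $A_2$ between $\mathcal B_4$ and $\mathcal B_5$, and add $\frac14\operatorname{Re}S_2A_2$ to the perturbation in each index. This removes the third term and creates new quadratic terms of size $\lesssim\lambda W^{3/2}$.

We add these perturbations over all balls of the class. A given ray belongs to $\mathcal B_5$ for at most one of the balls. By (2.1), (3.5) and the proof of (3.8), the quadratic terms between two different balls are

$$\lesssim\lambda^{-1/2}W+\lambda^{-1/2}e+e^2/W+\lambda W^{3/2}.$$

There are $O(\rho^{-6})$ such pairs. The $C^j$-norm of the total perturbation is $\lesssim W^{1/2}\lambda^j$, so the cubic terms are $\lesssim W^{3/2}\lambda^6$. Thus all errors are $\lesssim\Lambda^{-p-1/8}$, which proves (3.4).

The new indices are $\lambda$-regular. Their change in $C^5$ is much smaller than $\delta$, so controllability persists through all stages. The last frequency is $\Lambda\beta^{-2J_0-1}=\Lambda^{1+\kappa}$. □

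## 4. Construction of an Approximate Solution

We need two different indices whose discrepancy is much smaller than their controllability. The first step is a background in which one covector is carried simply at two points of the same ray. Put

$$w=\theta-z,\qquad \Phi=z+\varepsilon(w+w^2+7u),\qquad \Gamma(a_1,a_2)=\{|u|\le a_1,\ |w|\le a_2\}.$$

For integer $\mu$, the function $e^{i\mu\Phi}$ is well defined on these tubes.

**Lemma 4.1.** *There are a smooth periodic function $N_*$, supported in $r<0.3$, and a number $a>0$ with the following properties. For all small $\varepsilon>0$ and $n_*=1+\varepsilon N_*$:*

(a) *For $\gamma\in\Gamma(3a,3a)$, the covector $d\Phi$ is carried simply, with $c_0=\varepsilon$, at two points $x_1(\gamma),x_2(\gamma)$, and $\partial_\theta^2\tilde\Phi\ne0$ there. The maps $x_i$ are diffeomorphisms onto disjoint tubes in $r<0.3$. As $\varepsilon\to0$ they converge smoothly to diffeomorphisms $x_i^0$ with $x_i^0(\gamma)\in\ell_\gamma$. The curve $x_1^0(\Gamma(0,0))$ is the $x_3$-axis. The phases $\psi_i=\Phi\circ x_i^{-1}$ are $x_3+O(\varepsilon)$ in $C^2$ and have non-zero horizontal gradients.*

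(b) *Let $\gamma\in\Gamma(3a,3a)$, and choose a point of $\ell_\gamma$ in each of the two limit tubes. Then some covector is carried simply within $O(\varepsilon)$ of both points, and its two values of $\Omega$ differ by at least $1/50$.*

*Proof.* Choose $A\in C_c^\infty(0,1/4)$ with

$$\int A=\int tA=0,\qquad \int t^2A=2 .$$

Let $0\le\chi\le1$ be smooth, with $\chi=1$ on $(-\infty,-2]$ and $\chi=0$ on $[-1,\infty)$. For a small $\tau>0$ and $x'=(t,y)$ put

$$q(t,y)=A(t)\,y\,\chi(\tau\log|y|).$$

Since $q$ is odd in $y$, the function $N_0(r,\vartheta)=-\int_{-\pi}^\vartheta q\,d\vartheta'$ is smooth. Put $N_*=N_0(r,\vartheta-x_3)$. It is invariant under screw motions about the axis, so it suffices to work near $\gamma=(0,0,0)$. On $x_3=0$ we have $\partial_3N_*=q$.

The vertical deviation of the ray $\gamma(x,\theta)$ at $x$ is $\varepsilon\varphi+O(\varepsilon^2)$, where for $x_3=0$

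$$\varphi(x,\theta)=-\int G_0(t,s)\,q\,ds,\qquad G_0(t,s)=\frac{(l+\min(t,s))(l-\max(t,s))}{2l}.$$

The integral runs along the horizontal line through $x$ with direction $e_\theta$, and $t=x\cdot e_\theta$. Hence $\tilde\Phi=x_3+\varepsilon(w+w^2+7u-\varphi)+O(\varepsilon^2)$.

Consider the points $(t_i,0,0)$ with $t_1=0$, $t_2=1/4$, and $\theta=0$. The moment conditions show that the horizontal gradient of $\varphi$ vanishes there, and that

$$\partial_\theta\varphi=-\int G_0(t_i,s)(s-t_i)A(s)\,ds=1,\ -\tfrac34\qquad(i=1,2).$$

These values equal $\partial_\theta(w+w^2+7u)=1-7t_i$. So $\varepsilon^{-1}\partial_\theta\tilde\Phi$ vanishes at both points in the limit $\varepsilon\to0$. Since $\varphi$ is odd in $\theta$ at these points, $\varepsilon^{-1}\partial_\theta^2\tilde\Phi\to2$.

It remains to verify (2.3). Let $\varphi_t$ be the derivative of $\varphi$ along the line. At the two points,

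$$\varepsilon^{-1}\xi\cdot v(x,\theta')\to7\sin\theta'+\varphi_t(x,\theta').$$

The line misses $\operatorname{supp}q$ unless $|\sin\theta'|\le Ce^{-1/\tau}$. On the line, over $\operatorname{supp}A$, we have $\chi(\tau\log|y|)=\chi(\tau\log|\sin\theta'|)+O(\tau)$. Moreover, $-\int\partial_tG_0(t_i,s)(s-t_i)A\,ds=1$ for both $i$. Therefore

$$7\sin\theta'+\varphi_t=\sin\theta'\,\big(7+\chi(\tau\log|\sin\theta'|)+O(\tau)\big).$$

Fix $\tau$ so that the last factor is at least 6.

The functions $\varepsilon^{-1}\partial_\theta\tilde\Phi$ and $\varepsilon^{-1}\xi\cdot v/\sin(\theta'-\theta)$ are smooth down to $\varepsilon=0$. The implicit function theorem gives (a), with $a$ independent of $\varepsilon$.

For (b) use the covectors $dz+\varepsilon(\eta_1dw+\eta_2du)$. In the limit, the carrying condition is $\eta_1-\eta_2t=\partial_\theta\varphi$. It can be solved at any two parameters $t$ close to $0$ and $1/4$, with $(\eta_1,\eta_2)$ close to $(1,7)$. The two values of $\Omega$ are then close to $(1-t_i^2)/2$, that is, to $1/2$ and $15/32$. Decrease $a$ if necessary. □

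Let an integer $S\ge2$ be given. We choose successively

$$a'\ll a/S,\qquad d\ll a'/S,\qquad \varepsilon\ll d,$$

and keep these numbers fixed. For $1\le j\le S+1$ put

$$X_j=\bigcup_{i=1,2}x_i^0\Big(\Gamma\Big(\frac{ja}{4S},\frac{ja'}{4S}\Big)\Big),\qquad \mathcal G_j=\{\gamma:\operatorname{dist}(\ell_\gamma,X_j)\le d\}.$$

Then $X_{j+1}$ contains the $4d$-neighbourhood of $X_j$, and $\mathcal G_1$ contains all $\gamma$ with $|u|\le d$.

**Lemma 4.2.** *Let $n$ lie in a bounded subset of $C^\infty$ and be sufficiently close to $n_*$. Define $x_i,\psi_i$ with respect to $n$. Let $p\ge1000$ and $N$ be given. For large integers $\mu$ there is a sum $f_0$ of boundedly many waves with phases $\psi_i$ and odd harmonics, supported in $\bigcup_ix_i(\Gamma(2a,2a'))$, such that*

$$|h_{n(1+f_0)}-h_{n(1-f_0)}|\le\mu^{-N}.$$

*In each tube, the first harmonic has amplitude $\mu^{-p}(B_i+O(\mu^{-1}))$, where $B_i$ is independent of $\mu$ and $|B_i|\ge c$ on $x_i(\Gamma(a,a'))$. All other amplitudes are $O(\mu^{-p-1})$. These estimates hold in every $C^j$-norm.*

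*Proof.* Let $f$ be any such sum, with amplitudes $O(\mu^{-p})$ supported in $\bigcup x_i(\Sigma)$. By (2.5), $f$ is non-resonant on the rays outside any fixed neighbourhood of $\Sigma$. There Lemma 2.2 applies.

On $\Gamma(3a,3a')$ use the coordinate (2.6) in each tube. In (2.2) a factor $e^{im\mu\Phi}$ splits off, and the remaining phase does not contain $\gamma$. For odd $k$ we obtain

$$D_k[f]=\sum_{m\text{ odd}}A_{k,m}\,e^{im\mu\Phi}.$$

Here $A_{k,m}$ is $k$-linear in the amplitudes, and all its derivatives are $O(\mu^{(2-p)k})$. For $k=1$, stationary phase gives

$$I(Be^{im\mu\psi_i})=\mu^{-1/2}\big(g_{m,i}\,B\circ x_i+O(\mu^{-1})\big)e^{im\mu\Phi},\qquad g_{m,i}\neq0 .$$

Let $A$ be a cutoff function which equals 1 on $\Gamma(a,a')$ and has slightly larger support. Start with $B_i=(-1)^i(A/g_{1,i})\circ x_i^{-1}$. The leading terms from the two tubes cancel, and the residual amplitudes are $O(\mu^{-p-3/2})$.

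Cut off the residual amplitudes outside a slightly larger set $\Sigma$. The discarded parts are $O(\mu^{-N-1})$ by the proof of Lemma 2.2. Cancel the leading term of each residual harmonic by a wave in the first tube. The new residual is smaller by a factor $\mu^{-1}$, because the nonlinear terms carry an additional factor $\mu^{6-2p}$. Finitely many passes suffice. □

The corrections of Section 3 affect all rays which meet their supports. So controllability is also needed on rays far from the tubes, and it is supplied by a sequence of annuli.

Put $r_k=\frac12-\frac1k$. Let $\chi_k(r)$ be rescaled copies of one cutoff function, supported in $(r_{k-1},r_k)$ and equal to 1 on the middle third of this interval. For large $k$ define

$$f_k=\delta_k\chi_k(r)\cos\mu_k\vartheta,\qquad \delta_k=e^{-k},\qquad \mu_k=\lceil e^{k/q_k}\rceil,\qquad F=\sum_{k\ge k_0}f_k .$$

Here $q_k\le\sqrt k$ increases to infinity. Then $F$ is smooth and tends to 0 in $C^\infty$ as $k_0\to\infty$.

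Consider an index which equals $1\pm f_k$ in a neighbourhood of the $k$-th annulus. Take a nearly horizontal geodesic with end points outside this annulus, whose tangents stay at distance at least $d/2$ from the axis. If $q_k$ grows slowly enough, then for large $k$

(4.1) changing the sign of $f_k$ changes the distance between the end points by at most $\delta_k^{q_k}$.

To see this, note that at most two arcs of the geodesic in the annulus meet $\operatorname{supp}f_k$, and that they have length at least $ck^{-2}$. Replace each of them by the geodesic of $1\mp f_k$ with the same ends. The new arc is within $C\delta_k\mu_k$ of the old one, so it avoids the other annuli's waves. Dilate its chord to unit length and apply Lemma 2.2 with $n=1$ and $T=Ck^2$. The distance increases by at most $C_Nk^{C_N}\mu_k^{-N}$, and the argument is symmetric in the two signs. Now take $N=2q_k^2$, and let $q_k$ grow so slowly that $C_Nk^{C_N}\le e^k$.

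Let $f_0$ be given by Lemma 4.2 for $n=n_*(1-F)$. The starting pair is

$$n_1=n_*(1+F)(1+f_0),\qquad n_2=n_*(1-F)(1-f_0). \tag{4.2}$$

We say that $\gamma$ has *class* $k$ if $k\ge k_0$ is the least index with $|u|\le r_k$.

**Lemma 4.3.** *Let $p,N$ be fixed, let $\mu$ be large, and suppose $\delta_{k_0}\le\mu^{-3p}$ and $\mu^{-N}\le\delta_{k_0}^{10}$. The discrepancy $\Delta^0$ of (4.2) vanishes for $|u|\ge1/2$ and satisfies*

$$|\Delta^0|\le C\delta_{k_0}\ \text{ everywhere},\qquad |\Delta^0|\le2\delta_{k_0}^{q_{k_0}}+\mu^{-N}\ \text{ outside }\mathcal G_1,\qquad |\Delta^0|\le2\delta_k^{q_k}\ \text{ on class }k>k_0 .$$

*Moreover, the pair is*

(a) *$\mu^{-p-2}$-controllable in $X_{j+1}$ at every $\gamma\in\mathcal G_j$, for $j\le S$;*

(b) *$\frac1{100}$-controllable in $\{r<0.3\}$ at every $\gamma\in\Gamma(3a,3a')$;*

(c) *$\delta_k^{3/2}$-controllable in the middle third of the $(k+1)$-st annulus, with $\xi$ close to $(1,1)$, at every $\gamma\notin\mathcal G_1\cup\Gamma(3a,3a')$ of class $k$.*

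*Proof.* Pass from $n_2$ to $n_1$ by changing first the sign of $f_0$ and then the signs of the $f_k$, one at a time. Lemma 4.2 and (4.1) give the estimates of $\Delta^0$. Note that a ray of class $k>k_0$ meets only the $f_{k'}$ with $k'\ge k$.

Assertion (b) follows from Lemma 4.1(b). Use the first point in $n_1$ and the second in $n_2$, or the other way round.

For (a), suppose first that $\gamma\in\Gamma(3a,3a')$. The segment $\ell_\gamma$ passes within $d$ of a segment $\ell_{\gamma'}$ with $|u'|\le ja/4S$ and $|w'|\le a'$. Hence $|u|\le ja/4S+Ca'$. The segment $\ell_\gamma$ crosses each surface $x_i^0(\{w=0\})$ at a point whose $u$-coordinate is $u+O(a')$. Since $a'\ll a/S$, both points lie well inside $X_{j+1}$. Apply Lemma 4.1(b) to them.

If $\gamma\notin\Gamma(3a,3a')$, then $f_0$ is non-resonant on $\gamma$, with bounded $T$. Apply Lemma 2.3 with the background $n_*(1-F)$. The ray has an arc of length at least $d$ inside $X_{j+1}$. On it,

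$$\mathcal L_s(\nabla^\perp\psi_i\otimes\nabla^\perp\psi_i)=-2t/l+O(\varepsilon).$$

This is bounded away from 0 on a subarc of fixed length. The phase $\mu\psi_i$ runs through a full period on this subarc. So (2.7) takes values of both signs and of modulus at least $c\mu^{-p-1}$. The change of sign of $F$ alters $\Omega$ by $O(\delta_{k_0}^{1/2})$ only. This proves (a).

For (c), apply Lemma 2.3 to $f_{k+1}$, with the background $n_1/(1+f_{k+1})$ and $T=Ck^2$. The ray crosses the middle third of the annulus with $|t|\ge c/k$ and $|d\vartheta/ds|\ge d$. There

$$\mathcal L_s(\nabla^\perp\vartheta\otimes\nabla^\perp\vartheta)=2t^3/(lr^4)+\text{error}.$$

If $|u|\ge1/3$, the error is $O(\delta_k^{1/2})$. Otherwise it is $O(\varepsilon)$, and $|t|\ge1/4$. Hence (2.7) takes values of both signs and of modulus at least $c\delta_{k+1}k^{-3}\mu_{k+1}^{-1}\gg\delta_k^{3/2}$.

It remains to change the other signs. Consider the function $H$ of (2.4) on a neighbourhood of size $ck^{-2}$ of the chosen point and ray. By (4.1), the other annuli change it by $O(\delta_k^{10})$. The function $f_0$ matters only for $k=k_0$. It is non-resonant on the geodesics concerned, so by Lemma 2.2 in the background $n_*(1-F)$ it also changes $H$ by $O(\delta_k^{10})$. The functions $H$ are bounded in $C^{10}$. By interpolation their $C^3$-distance is $O(k^C\delta_k^7)$, and (2.4) completes the proof. □

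## 5. Non-Uniqueness for the Reconstruction Problem of Ultrasound Tomography

**Theorem 5.1.** *Consider the parallel or the ring geometry. For every $K$ and every $\varepsilon_0>0$ there are $n_1,n_2\in C^\infty(R^3)$, $2\pi$-periodic in $x_3$ and equal to 1 for $|x'|\ge1/2$, such that*

(a) *$\|n_i-1\|_K<\varepsilon_0$ for $i=1,2$;*

(b) *$h_{n_1}(u,\theta,z)=h_{n_2}(u,\theta,z)$ for all $u,\theta,z$;*

(c) *$n_1-n_2$ does not vanish identically on any horizontal plane.*

*Proof.* **Parameters.** Let $p=\max(1000,10K)$, and let $\kappa,\nu$ be as in Section 3. Choose $S$ with

$$(1+\kappa)^{S-1}\nu/3\ge2p .$$

Fix $a',d,\varepsilon$ and $(q_k)$ as in Section 4, with $\varepsilon\|N_*\|_{\max(K,20)}<\frac14\min(\varepsilon_0,\varepsilon_*)$. We use $c_0=\varepsilon/4$.

The iteration consists of rounds $j=1,2,\dots$ with parameters $p_j$ and $\Lambda_j$. Put

$$\kappa_j=\frac1{40p_j},\qquad \nu_j=\frac{\nu_0}{p_j},\qquad \Lambda_{j+1}=\Lambda_j^{1+\kappa_j},\qquad k_j=\Big\lfloor\frac{\nu_j}3\log\Lambda_j\Big\rfloor .$$

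We take $p_j=p$ for $j\le S$. Afterwards $p_{j+1}$ is either $p_j$ or $p_j+\frac1{100}$. In both cases $\nu_j\log\Lambda_j$ grows at least by the factor $1+\kappa_j/2$. For large $\Lambda_j$ we then have

$$k_{j+1}>k_j,\qquad 2\Lambda_j^{-p_j-1/10}\le\Lambda_{j+1}^{-p_{j+1}}. \tag{5.1}$$

The starting pair is (4.2) with $k_0=k_S$ and $\mu=\lfloor\Lambda_1^{\nu/(3p)}\rfloor$. Choose $N$, independently of $\Lambda_1$, so that $\mu^{-N}\le\Lambda_S^{-2p}$. For large $\Lambda_1$, Lemma 4.3 applies and gives $|\Delta^0|\le\Lambda_1^{-p}$.

In round $j$ we apply Theorem 3.2 with $(p_j,\Lambda_j)$ to the current pair. By (5.1), its discrepancy $\Delta$ satisfies $|\Delta|\le\Lambda_j^{-p_j}$ in every round.

We require $\Lambda_j$ to be so large, in terms of $p_j$, that the following conditions hold:

- Theorem 3.2 and (5.1) apply, and $\Lambda_j^{\kappa_j}\ge2$.
- The current indices satisfy $\|n_i\|_{M(p_j)}\le\Lambda_j^{M(p_j)}$.
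- The corrections of round $j$ have $C^i$-norm at most $\Lambda_j^{-p_j/5}$ for $i\le p_j/10$.
- $3\delta_{k_j}^{q_{k_j}}\le\Lambda_j^{-p_j-1}$ for $j\ge S$, and $\Lambda_j^{-\nu_j}\ll k_j^{-2}$.

For $p_j=p$ these conditions hold if $\Lambda_1$ is large. They persist as long as $p_j$ is constant. During such a stretch $\Lambda_j\to\infty$, and $\|n_i\|_M/\Lambda_j^M\to0$ for every $M\ge1$, by the estimates of Theorem 3.2. So after finitely many rounds the conditions also hold with $p_j+\frac1{100}$, and we then increase $p_j$. Consequently $p_j\to\infty$.

The corrections from round $j$ onward have total size $O(\Lambda_j^{-p_j/5})$ in $C^{20}$ and in $C^K$. In particular, they change the constants in Lemma 4.3(a), (b) by at most a factor 2, and the carrying points by much less than $d$. Note that $\mu^{-p-2}\ge\Lambda_1^{-\nu/2}\gg\Lambda_j^{-\nu_j}$.

We must check the controllability assumption in each round. If a ray meets none of the corrections, its time of flight and its values of $\Omega$ are unchanged.

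**Rounds $j<S$.** We claim that round $j$ can be carried out with corrections supported within $d/2$ of $X_{j+1}$. By induction, a ray outside $\mathcal G_j$ has met no earlier correction. For such a ray $\Delta=\Delta^0$, and Lemma 4.3 gives $|\Delta|\le\Lambda_S^{-p-1}$. At the rays in $\mathcal G_j$, Lemma 4.3(a) provides controllability. This proves the claim.

**Rounds $j\ge S$.** We claim that round $j$ can be carried out with corrections supported in $r\le r_{k_j+1}-ck_j^{-2}$. By induction and (5.1), a ray of class greater than $k_j$ has met no correction. For such a ray $|\Delta|=|\Delta^0|\le\Lambda_j^{-p_j-1}$.

Now let $\gamma$ have class $k\le k_j$. If $\gamma\in\mathcal G_S\cup\Gamma(3a,3a')$, use Lemma 4.3(a) or (b). Otherwise use Lemma 4.3(c). In this case the ray has not met the corrections of the first $S-1$ rounds. A later round $j'$ can affect it only if $k\le k_{j'}+1$. For the first such $j'$, all corrections from that round onward have total size

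$$O(\Lambda_{j'}^{-p_{j'}/5})\ll\delta_k^{3/2}.$$

Covectors with $\xi$ close to $(1,1)$ are carried simply in every index. So the pair is still controllable near the middle third of the $(k+1)$-st annulus, with constant

$$\tfrac12\delta_k^{3/2}\ge\tfrac12\Lambda_j^{-\nu_j/2}\ge\Lambda_j^{-\nu_j}.$$

This proves the claim.

**The limit.** Since $p_j\to\infty$, the two sequences of indices converge in every $C^i$-norm. Their limits are smooth and periodic, and equal 1 for $r\ge1/2$. They satisfy (a) if $\Lambda_1$ is large. The discrepancies tend to 0 uniformly, which gives (b).

By Lemmas 4.1(a) and 4.2, the function $f_0$ attains modulus at least $c\mu^{-p}\ge c\Lambda_1^{-\nu/3}$ in every horizontal plane. The total correction is $O(\Lambda_1^{-p/5})$, which is much smaller. This proves (c). □

**Corollary 5.2.** *Let $K$, $\varepsilon_0>0$ and $Z>0$ be given. In either geometry there are smooth functions $n_1,n_2$, equal to 1 outside a compact subset of $\{|x'|\le1/2\}$, with $\|n_i-1\|_K<\varepsilon_0$. They have the same data for $|z|\le Z$ and differ in every plane $x_3=z$ with $|z|\le Z$.*

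*Proof.* Apply Theorem 5.1 with a smaller $\varepsilon_0$ and with $K\ge6$. Replace $n_i$ by $1+\chi(x_3)(n_i-1)$, where $\chi$ is a cutoff function equal to 1 on $[-Z-1,Z+1]$. The rays with $|z|\le Z$ stay in this slab. □

Every point with $|x'|\le1/2$ is crossed by a measured first-arrival ray in every direction $\theta$. So the ambiguity is caused neither by multiple arrivals nor by shadow zones. Any iteration for (1.2), including the Kaczmarz-Newton method, produces the same iterates for $n_1$ and $n_2$ from the same initial guess. It therefore cannot converge to the true index in both cases.

Three questions are not settled here: whether there are compactly supported indices with equal data at *all* heights, whether there are such examples that are analytic in $x_3$, and whether a generic index is determined by (1.2).
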